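# With Bandit Feedback, Randomization Beats 2n − 1 on Every Metrical Task System Except Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler for a task system has *bandit feedback* if it learns the cost of a task only in the states that it occupies. It may change state while a task is being processed. The deterministic $(2n-1)$-competitive algorithm of Borodin, Linial, and Saks needs no further information. When whole tasks are visible, randomization lowers the ratio to $O(\log^2 n)$. It is shown here that with bandit feedback it saves less than a quarter.

Specifically, for every metrical task system with $n\ge2$ states, the randomized ratio with bandit feedback against an oblivious adversary lies between $3n/2$ and $2n-1$. It equals $2n-1$ exactly when the metric is that of a weighted tree whose vertices are the states. It equals $3n/2$ exactly when some tour of the states uses only transitions of minimum cost. The lower bounds use extremely long task sequences, and this cannot be avoided. On the unit-length path and cycle, with task costs in $[0,1]$, the number of tasks needed to defeat ratio $n$ with additive constant $n^2$ is a tower of twos of height $n^{\Theta(1)}$.

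**Key Words and Phrases:** Bandit feedback, competitive analysis, on-line algorithms, Ramsey theory

## 1. *Introduction*

A running system can usually measure what its present configuration is costing it. It is much harder to learn what another configuration would have cost without switching to it. It is therefore natural to ask how well an on-line scheduler can do with only the first kind of information.

Borodin, Linial, and Saks [3] give a surprising answer for deterministic schedulers. The optimal ratio of every metrical task system with $n$ states is $2n-1$, and it is attained by a *nearly oblivious* algorithm, which watches only its own accumulated cost. The same paper shows that randomization gives ratio $O(\log n)$ on the uniform metric, but that algorithm watches all the states. We determine how far these two results can be combined.

More precisely, let $d$ be a metric on a set $S$ of $n\ge2$ states. We scale $d$ so that its least positive value is 1, and call its largest value $\Delta$. A task is a vector of finite nonnegative costs indexed by $S$. The optimal off-line cost of a sequence $\mathbf T=T^1\cdots T^m$, from a given initial state, is $c_0(\mathbf T)$.

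We use the continuous-time schedules of [3]. Task $T^i$ is processed during $[i,i+1)$, at cost rate $T^i(s)$ in state $s$, and a transition from $s$ to $s'$ costs $d(s,s')$. Any finite number of transitions is allowed during a task, even at one instant. A *bandit algorithm* is told $T^i(s)$ if it is in $s$ when $T^i$ arrives or enters $s$ during $[i,i+1)$. It is told nothing else about the tasks. It knows the time and has unlimited memory.

The sequence $\mathbf T$ is fixed before any random choice is made, and $\bar c_A(\mathbf T)$ denotes the expected cost of algorithm $A$. The *bandit ratio* $w_b(S,d)$ is the infimum of those $w$ for which some randomized bandit algorithm keeps $\bar c_A(\mathbf T)-wc_0(\mathbf T)$ bounded above.

Call $d$ a *tree metric* if it is the path metric of a weighted tree with vertex set exactly $S$. A *unit tour* is a cyclic ordering of $S$ in which consecutive states are at distance 1.

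**THEOREM 1.1.** *Every metrical task system with $n\ge 2$ states satisfies*

$$\frac{3n}{2}\le w_b(S,d)\le 2n-1 .$$

*The upper bound is attained if and only if $d$ is a tree metric. The lower bound is attained if and only if there is a unit tour.*

Thus on a line, or on any tree, the deterministic algorithm of [3] is optimal even among randomized bandit algorithms. On the uniform metric and on the cycle, the two systems singled out in [3, Section 7], the ratio is exactly $3n/2$. For the metric of an unweighted graph, deciding whether $w_b=3n/2$ is the Hamiltonian cycle problem.

On the uniform metric a lower bound of order $n$ is easy: hide one free state and make the algorithm search for it. On a path or a cycle, a bound of order $n$ cannot be proved with inputs of any ordinary length. Write $\log^*$ for the iterated binary logarithm.

**THEOREM 1.2.** *Let $(S,d)$ be the path or the cycle with $n$ vertices and unit edges, and allow only tasks with entries in $[0,1]$.*

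*(a) For every $m$ there is a randomized bandit algorithm $A$ with $\bar c_A(\mathbf T)\le\rho\,(c_0(\mathbf T)+n)$ on all sequences of at most $m$ tasks, where*

$$\rho=O\big(n^{2/3}\log^2 n\,(\log^* mn)^{11}\big).$$

*(b) Let $m(n)$ be the least $m$ such that every randomized bandit algorithm $A$ has $\bar c_A(\mathbf T)>n\,c_0(\mathbf T)+n^2$ on some sequence of $m$ tasks. Then $\log^* m(n)=n^{\Theta(1)}$.*

Let us compare these results with earlier work. When whole tasks are visible, the randomized ratio is always $O(\log^2n)$ [5]. It is always $\Omega(\log n)$ and sometimes $\Omega(\log^2 n)$ [4]. Bandit problems with movement costs have been studied through regret against the best fixed state [10, 13, 16]. Coşa and Eliáš [9] restrict access to a family of heuristics but leave the tasks visible. We know of no earlier determination of $w_b$.

The closest work is that of Coppersmith, Doyle, Raghavan, and Snir [7]. They construct memoryless $(2n-1)$-competitive algorithms from electrical networks, prove tight lower bounds for random walks, and study a game in which a blind cat chases a mouse. Our upper bounds build on their construction, and the game in Section 3 is a version of theirs with waiting costs. As we recall, the use of a random direction on a cycle and bounds near $n/2$ for the blind game also go back to that work, and we claim no novelty for these ideas. A bandit algorithm is not blind, since it can draw inferences from the times at which it is charged. The main step in our lower bound is to make those times useless.

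That step is carried out in Section 2. Section 3 proves the lower bounds in Theorem 1.1, and Section 4 the upper bounds. Section 5 shows that times from a bounded range always carry some information, and Section 6 uses this to prove Theorem 1.2. Section 7 lists some open questions.

## 2. *Patient Taskmasters*

The cruel taskmaster of [3] always charges the current state of the algorithm. Our taskmaster does not know that state. It fixes a list of states to charge and separates the charges by long runs of zero tasks.

Fix $0<\delta\le1$. Let $E_s$ be the task with cost $\delta$ at $s$ and $0$ elsewhere. For a word $u=u_1\cdots u_k$ over $S$, put

$$\|u\|=\sum_{i<k}\max\{\delta,d(u_i,u_{i+1})\}.$$

Let $u|v$ be the longest prefix of $u$ that is a subsequence of the word $v$. Given times $t_1<\dots<t_M\le m$ and a word $v$ of length at most $M$, let $\mathbf T(v)$ be the sequence of $m$ tasks with $E_{v_j}$ at time $t_j$ and zero tasks elsewhere.

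**LEMMA 2.1.** *For all $N,M\ge2$ there is an $m$ with $\log^*m=O(N+\log^*(nM\Delta))$ and the following property. For every randomized bandit algorithm $A$, there are times $t_1<\dots<t_M\le m$ and a random word $U\in S^N$ such that*

$$\bar c_A(\mathbf T(v))\ge \mathbb E\,\big\|\,U|v\,\big\|-1$$

*for every word $v$ of length at most $M$.*

The point is that the law of $U$ does not depend on $v$. In effect, $A$ has become nearly oblivious.

We use Ramsey's theorem with the bound of Erdős and Rado [12]: for all $k,c,s$ there is an $m$ with $\log^*m=O(k+\log^*(c+s))$ such that every $c$-coloring of the $k$-subsets of $\{1,\dots,m\}$ has a homogeneous set of size $s$. Its use to make an algorithm ignore numerical values is classical [17]. Coloring by rounded probabilities is also known; see [1] and the discussion in [15].

PROOF. Put $Q=\lceil N\Delta\rceil$ and $\eta=1/(6N\Delta n^N)$. Let $A'$ imitate $A$ but make no transition after its $Q$th.

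A task $E_s$ *hits* if the algorithm is in $s$ when the task arrives. The *record* of a run lists the states of its first $N$ hits, or of all its hits if there are fewer. Between consecutive hits at $s$ and $s'$, the algorithm pays at least $d(s,s')$. It also pays at least $\delta$, because it either moves or processes all of $E_s$ in $s$. So $A'$ pays at least the norm of its record, a number that is at most $N\Delta$. The algorithm $A$ either behaves as $A'$ or pays more than $Q$. It therefore suffices to bound from below the expected norm of the record of $A'$.

For an increasing tuple $\tau=(\tau_1,\dots,\tau_k)$ of times, define an auxiliary run $R(\tau)$ of $A'$. At each time $\tau_i$ it receives $E_s$, where $s$ is its current state, and at all other times it receives zero tasks. All runs below use the same random choices. Define two families of probabilities:

- For $1\le k\le N$ and $u\in S^k$, let $p_\tau(u)$ be the probability that $R(\tau)$ has record $u$.
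- For $0\le k<N$, let $\mu(\tau_1,\dots,\tau_{k+2})$ be the probability that $R(\tau_1,\dots,\tau_k)$ makes a transition during $[\tau_{k+1},\tau_{k+2})$.

Color each increasing $(N+1)$-tuple by all these probabilities for all its initial segments, rounded down to multiples of $\eta$. There are at most $(1+1/\eta)^{2n^N+N}$ colors. Put $M'=M+N+\lceil Q/\eta\rceil+1$. For an $m$ of the stated size there is a homogeneous set of size $M'+N$. Let $t_1<\dots<t_{M'}$ be its first elements.

Every increasing tuple of at most $N+1$ of these times is an initial segment of an $(N+1)$-tuple in the homogeneous set. Hence, on tuples of a given length, each of our probabilities varies by at most $\eta$. Let $U$ be the record of $R(t_1,\dots,t_N)$.

For $k<N$, the run $R(t_1,\dots,t_k)$ moves at most $Q$ times, and there are at least $Q/\eta$ disjoint intervals $[t_j,t_{j+1})$ with $k<j<M'$. So one value of $\mu$ on $(k+2)$-tuples is at most $\eta$. It follows that all values of $\mu$ on our times are at most $2\eta$.

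Now fix $v$, and let $u$ be a subsequence of $v$ of length $k\le N$. Put $j_0=0$, let $j_i$ be the first index after $j_{i-1}$ with $v_{j_i}=u_i$, and put $\tau_i=t_{j_i}$. Consider the event that

1. $R(\tau)$ has record $u$, and
2. for each $0\le i<k$, the run $R(\tau_1,\dots,\tau_i)$ makes no transition during $[t_{j_i+1},t_{M+1})$.

Its probability is at least $\Pr[U\text{ begins with }u]-3N\eta$.

On this event, the run on $\mathbf T(v)$ has the same moves and observations as $R(\tau)$ through task $\tau_k$. To see this, suppose it holds through task $\tau_i$, which is vacuous for $i=0$. Before time $\tau_{i+1}$, the run $R(\tau)$ agrees with $R(\tau_1,\dots,\tau_i)$. By (1) and (2), it rests in $u_{i+1}$ from time $t_{j_i+1}$ until time $\tau_{i+1}$. The letters $v_j$ with $j_i<j<j_{i+1}$ differ from $u_{i+1}$, so the corresponding tasks look like zero tasks. At time $\tau_{i+1}$ both runs receive $E_{u_{i+1}}$. This completes the induction.

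Thus the record on $\mathbf T(v)$ begins with $u$ with probability at least $\Pr[U\text{ begins with }u]-3N\eta$. Multiply by $\max\{\delta,d(u_{k-1},u_k)\}$ and sum over all words $u$ of length $2\le k\le N$ that are subsequences of $v$. The left side is at most the expected norm of the record. The right side is at least $\mathbb E\|U|v\|-2n^N\cdot3N\eta\Delta=\mathbb E\|U|v\|-1$. □

## 3. *Alternations and the Lower Bounds*

We compare the algorithm with off-line schedules that either stay in one state or shuttle between two. For a word $u$, let $D(u)=\sum_i d(u_i,u_{i+1})$. For a pair $e=\{a,a'\}$, write $d(e)=d(a,a')$. Erase from $u$ all letters other than $a$ and $a'$, and let $\operatorname{alt}_e(u)$ be the number of changes of letter in what remains.

Nonnegative weights $\lambda_e$ on the pairs are *admissible with constant $C\ge0$* if

$$\sum_e\lambda_e\,d(e)\operatorname{alt}_e(u)\le D(u)+C\qquad\text{for every word }u.$$

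**LEMMA 3.1.** *Let $\lambda$ be admissible with constant $C$, and put $w=n+\sum_e\lambda_e$. For $0<\epsilon<1$ and $K\ge0$, there is an $m$ with $\log^*m=O((w\Delta+C+K)/\epsilon^2)$ such that every randomized bandit algorithm $A$ satisfies*

$$\bar c_A(\mathbf T)>(1-\epsilon)\,w\,c_0(\mathbf T)+K$$

*on some sequence of $m$ tasks with entries in $\{0,\epsilon/2\}$. In particular, $w_b(S,d)\ge w$.*

PROOF. Put

$$\delta=\frac\epsilon2,\qquad \beta=\frac{4(K+C+4w\Delta)}{\epsilon w},\qquad Y=\frac{w\beta}{1+\delta},\qquad N=\lceil Y/\delta\rceil+2 .$$

A *test* is a state or a pair. A state $s$ has weight $\lambda_s=1$, and its *counter* $x_s(u)$ is $\delta$ times the number of occurrences of $s$ in $u$. A pair $e$ has weight $\lambda_e$ and counter $x_e(u)=d(e)\operatorname{alt}_e(u)$. The weights sum to $w$. Since every positive distance is at least 1,

$$\sum_j\lambda_jx_j(u)\le\delta|u|+D(u)+C\le(1+\delta)\|u\|+C+1. \tag{3.1}$$

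For each test $j$ and each $B\in[0,\beta]$ we define a word $v=v(j,B)$. Let $Z_s$ consist of $N$ copies of a list of $S\setminus\{s\}$. It contains as a subsequence every word of length at most $N$ that omits $s$.

- For a state $s$, take $v=Z_s(sZ_s)^{\lfloor B/\delta\rfloor}$.
- For a pair $e=\{a,a'\}$, take $v=Z_aZ_{a'}Z_a\cdots$, with $\lfloor B/d(e)\rfloor+2$ blocks.

In both cases, every word $u$ of length at most $N$ with $x_j(u)\le B$ is a subsequence of $v$. The schedule that occupies $s$ during each block $Z_s$ shows that $c_0(\mathbf T(v))\le B+2\Delta$.

The lengths of these words, as well as $n$ and $\Delta$, are bounded by a polynomial in $N$. So Lemma 2.1 applies with $\log^*m=O(N)$.

Choose the test $j$ with probability $\lambda_j/w$, and independently choose $B$ uniformly in $[0,\beta]$. Fix $u\in S^N$, and note that $\|u\|>Y$. For $0\le y\le Y$, let $u^y$ be the shortest prefix of $u$ with norm greater than $y$. Its norm is at most $y+\Delta$, so (3.1) gives

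$$\Pr\big[\,\|u|v\|\le y\,\big]\le\Pr[x_j(u^y)>B]\le\frac{\sum_j\lambda_jx_j(u^y)}{w\beta}\le\frac{y+\Delta+C+1}{Y}.$$

Integration over $y$ yields $\mathbb E\|u|v\|\ge Y/2-(\Delta+C+1)$. This holds for every value $u$ of $U$. Also $\mathbb E\,c_0\le\beta/2+2\Delta$. By Lemma 2.1,

$$\mathbb E\big[\bar c_A-(1-\epsilon)wc_0\big]\ge\frac{\epsilon w\beta}{4}-(\Delta+C+2+2w\Delta)>K .$$

Some choice of $j$ and $B$ gives the required sequence. □

Suppose that $d$ is a tree metric. Each alternation between the ends of a tree edge $e$ requires its own step across the cut defined by $e$. Hence weight 1 on each tree edge is admissible with constant 0, and we obtain:

**COROLLARY 3.2.** *If $d$ is a tree metric, then $w_b(S,d)\ge2n-1$.*

For other metrics we use the familiar decomposition of a minimum spanning tree by thresholds.

**LEMMA 3.3.** *Every metric has weights of total $n/2$ that are admissible with constant $\Delta$. If there is no unit tour, there are admissible weights of total greater than $n/2$.*

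PROOF. Let $F$ be a minimum spanning tree, and let $P$ be the set of pairs at distance 1. Give weight $1/2$ to each edge of $F$, and an additional weight $1/(2|P|)$ to each pair in $P$. The total is $n/2$.

Consider a nonempty word $u$ of length $k$. We may assume that consecutive letters differ. For $\theta\ge0$, let $k_\theta$ be one more than the number of steps of $u$ longer than $\theta$. Then $k_\theta=k$ for $\theta<1$, and $\int_0^\Delta k_\theta\,d\theta=D(u)+\Delta$.

Delete from $F$ the edges longer than $\theta$. By the minimality of $F$, states in different components are at distance greater than $\theta$. A *visit* to a component is a maximal run of letters of $u$ in it. Let $V_\theta\le k_\theta$ be the total number of visits, and let $V^*_\theta$ be the largest number of visits to one component.

The deleted edges form a tree on the components. Root it at a most visited component. For a deleted edge $e$, the number $\operatorname{alt}_e(u)$ is at most twice the number of visits to its child component. Therefore

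$$\frac12\sum_{e\in F,\ d(e)>\theta}\operatorname{alt}_e(u)\le V_\theta-V_\theta^*. \tag{3.2}$$

A *defect* consists of a pair $\{a,a'\}\in P$ and two successive occurrences of $a$ with no $a'$ between them. For each pair in $P$, the alternations and defects together number at most $2V_0^*$. Let $f$ be the total number of defects. Integrate (3.2) over $\theta$ and add the contribution of $P$. Since the components for $\theta<1$ are single states and $2|P|\le n^2$, we get

$$\sum_e\lambda_ed(e)\operatorname{alt}_e(u)\le k-\frac f{n^2}+\int_1^\Delta(V_\theta-V^*_\theta)\,d\theta. \tag{3.3}$$

The right side is at most $D(u)+\Delta$, which proves the first assertion. Now suppose there is no unit tour.

*Case 1. Some $e\in F$ has $d(e)>1$.* For $1\le\theta<d(e)$ we have $V_\theta^*\ge\operatorname{alt}_e(u)/2$. By (3.3), the weights remain admissible when $\lambda_e$ is increased by $(d(e)-1)/(2d(e))$.

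*Case 2. All edges of $F$ have length 1.* Then the graph $(S,P)$ is connected, and the integral in (3.3) vanishes. We claim that any $2n+1$ consecutive letters $z_1\cdots z_{2n+1}$ of $u$ contain a defect or a step longer than 1.

Suppose not. Then all neighbors of a letter in $(S,P)$ appear between any two of its occurrences. Take the first repetition $z_i=z_j$, with $i<j\le n+1$. The letter $z_{j+1}$ is a neighbor of $z_j$, so it equals $z_l$ for some $i<l<j$. If $l>i+1$, its neighbor $z_{l-1}$ does not occur between positions $l$ and $j+1$, which is impossible. Thus $z_{j+1}=z_{i+1}$.

Repeating the argument shows that the word continues periodically around the cycle $z_i\cdots z_{j-1}$. Each letter of this cycle recurs, so all its neighbors lie on the cycle. By connectivity the cycle is a unit tour. This contradiction proves the claim.

Choose $0<\kappa\le1/n^2$ so that no distance lies in $(1,1+\kappa)$. Let $f'$ be the number of steps longer than 1. Then $k\le D(u)+1-\kappa f'$, and the claim gives

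$$f+f'\ge\Big\lfloor\frac{k}{2n+1}\Big\rfloor\ge\frac{D(u)}{(2n+1)\Delta}-1 .$$

So the right side of (3.3) is at most $(1-c)D(u)+2$, where $c=\kappa/((2n+1)\Delta)$. The weights $\lambda/(1-c)$ are therefore admissible. □

Lemmas 3.1 and 3.3 show that $w_b\ge3n/2$, with strict inequality when there is no unit tour.

## 4. *Algorithms from Circulations*

Let $x(s,s')\ge0$, for $s\ne s'$, be a circulation with strongly connected support. Write $x\cdot d=\sum_{s,s'}x(s,s')d(s,s')$. The bandit algorithm $A(x)$ jumps from $s$ to $s'$ at rate $x(s,s')$ per unit of processing cost paid.

Define the Laplacian by $(L_xf)(s)=\sum_{s'}x(s,s')(f(s)-f(s'))$. Its row and column sums vanish, and it is invertible on the space $V$ of vectors with sum zero. Let $G$ be its inverse on $V$, extended by zero on the constants. For $e=\{a,a'\}$, put

$$b_e=\mathbf 1_a-\mathbf 1_{a'},\qquad R_x(e)=b_e^{\mathsf T}Gb_e .$$

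For symmetric $x$, this is the effective resistance between $a$ and $a'$.

**LEMMA 4.1.** *If $R_x(e)\le2d(e)$ for every pair $e$, then $w_b(S,d)\le n+x\cdot d$.*

PROOF. Toss one fair coin, and run either $A(x)$ or $A(x^{\mathsf T})$.

Consider $A(x)$ first. Let $s_t$ be its state and $p_t$ its processing cost up to time $t$, and let $p$ be its final processing cost. For every function $f$ on $S$,

$$f(s_t)+\int_1^t(L_xf)(s_\tau)\,dp_\tau\quad\text{is a martingale.} \tag{4.1}$$

Put $H(s,a)=G_{aa}-G_{sa}$. Then $H(a,a)=0$ and $L_xH(\cdot,a)=1/n-\mathbf 1_a$. Hence $nH(s,a)$ is the expected hitting time from $s$ to $a$ in the chain with rates $x$. In particular, $H$ is nonnegative and satisfies the triangle inequality.

Follow $H(s_t,a_t)$, where $a_t$ is the state of an optimal off-line schedule. It starts at zero. An off-line transition from $a$ to $a'$ raises it by at most $H(a,a')$. Between such transitions, (4.1) says that it drifts at rate $\mathbf 1[s_t=a_t]-1/n$ per unit of processing cost. Cost paid while $s_t=a_t$ is also paid off-line. Therefore

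$$\frac{\mathbb E\,p}{n}\le(\text{off-line processing cost})+\sum_{\text{off-line transitions }a\to a'}H(a,a').$$

For $x^{\mathsf T}$, the matrix $G$ is replaced by its transpose. The average of the two values of $H(a,a')$ is

$$\tfrac12R_x(\{a,a'\})+\tfrac12(G_{a'a'}-G_{aa}).$$

The first term is at most $d(a,a')$, and the second telescopes. Averaged over the coin, then, $\mathbb E\,p\le nc_0+O(1)$, with a constant independent of $\mathbf T$.

The expected transition cost of $A(x)$ is $\mathbb E\int g(s_t)\,dp_t$, where $g(s)=\sum_{s'}x(s,s')d(s,s')$. By (4.1) with $f=Gg$, this equals $(x\cdot d/n)\,\mathbb E\,p+O(1)$. The same holds for $x^{\mathsf T}$, since $d$ is symmetric. Adding the two kinds of cost proves the lemma. □

If there is a unit tour, orient it and put $x=1/2$ on its arcs. Every commute time is $2n$, so $R_x(\{a,a'\})=H(a,a')+H(a',a)=2$. Since $x\cdot d=n/2$, Lemma 4.1 gives $w_b\le3n/2$.

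The next lemma completes the proof of Theorem 1.1. Its first assertion is known [3, 7], and the determinant maximization in its proof, for $B=0$, follows [7]. We combine it with the known fact that adding a circulation to a reversible chain can only shorten commute times [11, 14].

**LEMMA 4.2.** *We have $w_b(S,d)\le2n-1$. The inequality is strict unless $d$ is a tree metric.*

PROOF. All operators in this proof act on $V$. For a positive semidefinite $B$, maximize

$$\log\det(L_y+B)-y\cdot d$$

over symmetric $y\ge0$. Here $L_y=\sum_ey_eb_eb_e^{\mathsf T}$ and $y\cdot d=2\sum_ey_ed(e)$. The objective is strictly concave where it is finite, and it tends to $-\infty$ as $y$ grows, uniformly for bounded $B$. So there is a unique maximizer $y(B)$, and $y(B)\to y(0)$ as $B\to0$.

The optimality conditions for $y=y(B)$ are

$$b_e^{\mathsf T}(L_y+B)^{-1}b_e\le2d(e),\qquad\text{with equality if }y_e>0. \tag{4.2}$$

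Multiplying by $y_e$ and summing gives

$$y\cdot d=n-1-\operatorname{tr}\big(B(L_y+B)^{-1}\big). \tag{4.3}$$

For $B=0$ the support of $y$ is connected, and Lemma 4.1 gives $w_b\le2n-1$.

Suppose that the support of $y(0)$ is a tree. Resistances add along its paths, so (4.2) shows that $d(a,a')$ is at least the length of the tree path from $a$ to $a'$. By the triangle inequality, $d$ is a tree metric.

Otherwise the support contains a cycle. Orient it, and let $Z$ be the antisymmetric matrix with entries $+1$ on its arcs and $-1$ on their reversals. Put

$$B=\tfrac12\epsilon^2Z^{\mathsf T}L_{y(0)}^{-1}Z\ne0,\qquad y=y(B),\qquad x=y+\epsilon Z .$$

For small $\epsilon>0$, the support of $y$ is connected, $y_e>\epsilon$ on the cycle, and $L_y\preceq2L_{y(0)}$. Thus $x$ is a nonnegative circulation with strongly connected support, and $L_x=L_y-\epsilon Z$.

The symmetric part of $L_x^{-1}$ is $L_x^{-1}L_yL_x^{-\mathsf T}$. Its inverse is

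$$L_x^{\mathsf T}L_y^{-1}L_x=L_y+\epsilon^2Z^{\mathsf T}L_y^{-1}Z\succeq L_y+B .$$

By (4.2), $R_x(e)\le2d(e)$ for all $e$. By (4.3), $x\cdot d=y\cdot d<n-1$. Now apply Lemma 4.1. □

## 5. *What the Clock Reveals*

An algorithm that rests in a free state skips a stretch of the charges it would have received elsewhere. In Section 2 the times were chosen so that it could not notice this. We now show that, within $m$ tasks, a skip over $(\log^*m)^{O(1)}$ charges can be detected.

Let $\ell\ge1$ be the least number of iterations of $r\mapsto2\lceil\log_2r\rceil+1$ that takes $m$ to a value at most 9. Then $\ell=O(\log^*m)$. Put

$$q=2\ell+17,\qquad\alpha=\frac1{32q\ell}.$$

Distances between random objects are total variation distances between their laws.

Random increasing sequences whose subsequences all look alike are studied by Gravin, Sun, and Tang [15], who show that they require a range of tower size. We need a distinguishing advantage that is inverse polynomial in $\log^*m$. The range is reduced by passing to heights in a binary tree, as in Cole and Vishkin [6].

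**LEMMA 5.1.** *Let $X_1<\dots<X_q$ be random elements of $\{1,\dots,m\}$. There are index sets $I,I'$ of equal size such that the subsequences $X_I$ and $X_{I'}$ are at distance at least $1/(4\ell)$.*

PROOF. Let $\epsilon$ be the largest such distance. Call a random nondecreasing sequence *spread* if any two of its subsequences of equal length are within $\epsilon$.

For integers $a,b\ge0$, let $h(a,b)$ be the least $k\ge0$ with $\lfloor a/2^k\rfloor=\lfloor b/2^k\rfloor$. If $a\le b\le c$, then $h(a,c)=\max\{h(a,b),h(b,c)\}$, and the two terms are equal only when both vanish.

Let $X_1,\dots,X_p$ be spread, with values translated into $\{0,\dots,r-1\}$. Its *derived sequence* is

$$X'_j=h(X_1,X_j)-h(X_j,X_p),\qquad1<j<p.$$

This sequence is nondecreasing, and its values lie among $2\lceil\log_2r\rceil+1$ consecutive integers. It is spread, since $X'_I$ is a fixed function of $X_{\{1\}\cup I\cup\{p\}}$. We claim that

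$$\Pr[X'_j<X'_{j+1}]\ge\Pr[X_j<X_{j+1}]-2\epsilon. \tag{5.1}$$

Write $(a,b,c,e)=(X_1,X_j,X_{j+1},X_p)$, and let $h_1=h(a,b)$, $h_2=h(b,c)$, $h_3=h(c,e)$. A *peak* is the event $h_1\le h_2>h_3$, and a *valley* is the event $h_1>h_2\le h_3$. Let $\chi(x,y,z)$ be the indicator of $h(x,y)>h(y,z)$. Pointwise,

$$\mathbf 1_{\rm peak}\le\chi(a,c,e)-\chi(a,b,e),\qquad \mathbf 1_{\rm valley}-\mathbf 1_{\rm peak}=\chi(a,b,c)-\chi(b,c,e).$$

Each right side has expectation at most $\epsilon$, so a valley has probability at most $2\epsilon$. If $b<c$ and there is no valley, then $h_2>h_1$ or $h_2>h_3$. Either inequality implies $X'_j<X'_{j+1}$. This proves (5.1).

Derive the original sequence $\ell$ times. The result has 17 terms and at most 9 values, so at most 8 of its 16 steps are strict. By (5.1), each step is strict with probability at least $1-2\ell\epsilon$. Hence $1-2\ell\epsilon\le1/2$. □

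In the next lemma, sums over $k$ run from $q$ to $q+N-1$.

**LEMMA 5.2.** *For every integer $N\ge16q\ell$ there is a function $g$ from $2q$-tuples of positive integers to $[-1,1]$ such that:*

*(i) every sequence $x_1,x_2,\dots$ satisfies $\sum_kg(x_{k-q+1},\dots,x_{k+q})\le q$;*

*(ii) if $x_1<\dots<x_{q+N-1}<y_1<\dots<y_q\le m$, then*

$$\sum_kg(x_{k-q+1},\dots,x_k,y_1,\dots,y_q)\ge\alpha N.$$

PROOF. If no pair $(x,y)$ as in (ii) exists, take $g=0$. Otherwise draw $(x,y)$ from an arbitrary distribution on such pairs, and draw $k$ uniformly and independently. For $0\le i\le q$, let $\mu_i$ be the law of

$$(x_{k-i+1},\dots,x_k,\,y_1,\dots,y_{q-i}).$$

Let $\epsilon$ be the largest distance from some $\mu_i$ to $\mu_q$. We first show that $\epsilon\ge\alpha$.

For $i\ge1$, delete entry $i$ from a sample of $\mu_i$, and delete the last entry from a sample of $\mu_{i-1}$. The two expressions differ only by a shift of $k$, so their laws are within $1/N$. Consequently, if $X$ has law $\mu_q$, then $X$ without its $i$th entry is within $\epsilon'=2\epsilon+1/N$ of $X$ without its last entry.

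Suppose an index set $I$ omits some $i<\max I$. Lowering by one all elements of $I$ above $i$ then changes the law of $X_I$ by at most $\epsilon'$. At most $q$ such operations turn $I$ into an initial segment. Lemma 5.1 gives $2q\epsilon'\ge1/(4\ell)$, and hence $\epsilon\ge\alpha$.

Now consider the finite game in which one player picks $(x,y)$, the other picks $i$ and a set $\mathcal A\subseteq\{1,\dots,m\}^q$, and the latter gains $\mu_i(\mathcal A)-\mu_q(\mathcal A)$. By what we have shown and the minimax theorem, some random choice of $(i,\mathcal A)$ gains at least $\alpha$ against every $(x,y)$. With this choice, define

$$g(z_1,\dots,z_{2q})=\mathbb E\big[\mathbf 1_{\mathcal A}(z_{q-i+1},\dots,z_{2q-i})-\mathbf 1_{\mathcal A}(z_1,\dots,z_q)\big].$$

Then (ii) holds. For each fixed $(i,\mathcal A)$, the sum in (i) telescopes to at most $q-i$. □

## 6. *A Sublinear Ratio for Bounded Horizons*

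We now prove Theorem 1.2. The algorithm covers the states by windows and wanders blindly inside one window at a time. It uses Lemma 5.2 to learn which window holds the off-line schedule.

Put $r=\lceil n^{2/3}\rceil$ and number the states $0,\dots,n-1$ in order. The *windows* are the balls of radius $2r$ about the multiples of $r$. There are $K=\lceil n/r\rceil$ windows, and every ball of radius $r$ lies in one of them.

Take $\ell,q,\alpha$ from Section 5, with $2m$ in place of $m$, and put

$$\gamma=\frac\alpha{18},\qquad N=\frac q\gamma,\qquad J=N+2q-1,\qquad M=\Big\lceil\frac{K\ln2K}{\gamma^2}\Big\rceil,$$

$$H=20r(1+\ln5r),\qquad\beta=\frac r{\gamma M},\qquad\Lambda=\frac{2H(\beta+1)}\gamma .$$

Let $g$ be the corresponding function from Lemma 5.2. By appending zero tasks we may assume that there are exactly $m$ tasks and that $m\ge2q\Lambda/\gamma$. This replaces $m$ by at most $\max\{m,n^{O(1)}\}$. For the analysis, continue the input forever with tasks whose entries are all 1. In this section, "time $t$" is the moment at which task $t$ is completed.

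**Excursions.** Identify a window of $\nu\le5r$ states with $\mathbb Z_\nu$ so that consecutive residues are at distance at most 2. A *step* adds a random integer $\xi$, where $\Pr[\xi=j]=\Pr[\xi=-j]=1/(2j(j+1))$ for $j\ge1$. Its expected cost is $O(\log n)$.

An *excursion* in a window starts by moving to residue 0. It then processes tasks, each in a single state. After paying $c$ for a task, it *rings* with probability $c/2$. At a ring it ends with probability $1/\Lambda$, and otherwise takes a step. The expected number of rings is $\Lambda$, the expected processing cost is $2\Lambda$, and the expected total cost is $O(n+\Lambda\log n)$.

**Epochs.** An *epoch* consists of $J$ consecutive excursions, in windows $W_1,\dots,W_J$ drawn independently from a distribution $p$. Let $x_0$ be its starting time and let $x_1<\dots<x_J$ be the ending times of the excursions. Window $W$ receives the score

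$$\Gamma_W=\frac1{p_W}\sum_{k=q}^{q+N-1}\mathbf 1[W_{k+1}=W]\,g_k,\qquad g_k=g(x_{k-q+1},\dots,x_{k+q}).$$

**Phases.** The algorithm runs in *phases* of $M$ epochs, choosing $p$ by the exponential weighting of Auer et al. [2]. Put $\eta=\gamma/(NK)$. Let $\tilde p_W$ be the distribution proportional to $e^{\eta z_W}$, where $z_W$ is the total score of $W$ in the earlier epochs of the phase. Then $p_W=(1-\gamma)\tilde p_W+\gamma/K$.

Fix an optimal off-line schedule $\sigma$, and let $C(t)$ be its cost on the first $t\le m$ tasks. The analysis rests on two lemmas.

**LEMMA 6.1.** *Suppose that $t\le t^*\le m$, that $\sigma(t),\dots,\sigma(t^*)$ lie in a window $W$, and that $C(t^*)-C(t)\le\beta$. Then the ending times of excursions in $W$ started at $t$ and at $t^*$ are within $\gamma$ in total variation.*

**LEMMA 6.2.** *Let a phase start at time $t_0<m$, and let $t_1\le m$ be the last time with $C(t_1)-C(t_0)\le r$. Given the past, the phase ends after $t_1$ with probability at least $\gamma$.*

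PROOF OF THEOREM 1.2. At most $c_0/r+1$ phases can have the outcome described in Lemma 6.2. So the expected number of phases that start before time $m$ is at most $(c_0/r+1)/\gamma$. Given the past, each has expected cost

$$O\big(MJ(n+\Lambda\log n)\big)=O(J\gamma^{-3}r^2\log^2n).$$

Here we used $M\beta=r/\gamma$ and $M=O(\gamma^{-2}n^{1/3}\log n)$. Since $J=O(\ell^3)$, $1/\gamma=O(\ell^2)$ and $r\le n$, part (a) follows.

By (a), $\log^*m(n)\ge n^{1/33-o(1)}$. In the other direction, apply Lemmas 3.1 and 3.3 with $w=3n/2$, constant $\Delta\le n$, $\epsilon=1/3$ and additive term $n^2$. They give $\log^*m(n)=O(n^2)$. This proves (b). □

PROOF OF LEMMA 6.1. For $0<\theta\le\pi$, the inequality $1-\cos z\ge2z^2/\pi^2$ on $[0,\pi]$ gives

$$1-\mathbb E\cos\theta\xi\ge\sum_{j\le\pi/\theta}\frac{2j^2\theta^2}{\pi^2j(j+1)}\ge\frac\theta{2\pi}.$$

On $\mathbb Z_\nu$ define

$$\varphi(z)=\sum_{j=1}^{\nu-1}\frac{1-\cos(2\pi jz/\nu)}{1-\mathbb E\cos(2\pi j\xi/\nu)}.$$

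The $j$th denominator is at least $\min\{j,\nu-j\}/\nu$, so $0\le\varphi\le H$. Also $\varphi(0)=0$, and for $z\ne0$,

$$\varphi(z)-\mathbb E\,\varphi(z+\xi)=-\sum_{j=1}^{\nu-1}\cos(2\pi jz/\nu)=1 .$$

Run the excursion from $t$ to $t^*$ without letting it end, and follow $\varphi$ of the difference between its state and the off-line state. A ring away from the off-line state lowers this quantity by 1 in expectation. An off-line transition, or a ring in the off-line state, raises it by at most $H$. The expected number of events of the latter two kinds is at most $\beta$. So the expected number of rings is at most $H+(H+1)\beta$. The real excursion therefore ends by time $t^*$ with probability at most $(H+(H+1)\beta)/\Lambda$.

If it survives, couple it with the excursion started at $t^*$, using $\varphi$ to bound the meeting time as in [8]. Until they occupy the same state, let them never ring after the same task. This is possible because each ring has probability at most $1/2$. By the symmetry of $\xi$, their difference takes one step at each ring. Thus they meet after at most $H$ rings in expectation, and one of them ends earlier with probability at most $H/\Lambda$. After meeting they move together.

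The total probability of failure is at most $(2H+(H+1)\beta)/\Lambda\le\gamma$. □

PROOF OF LEMMA 6.2. Let $W$ be a window containing the ball of radius $r$ about $\sigma(t_0)$. It contains $\sigma(t_0),\dots,\sigma(t_1)$. We bound its total score from both sides.

All scores satisfy $|\eta\Gamma|\le1$. The standard analysis of exponential weights, using $e^z\le1+z+z^2$, gives

$$\sum_{\rm epochs}\Gamma_W\le\frac{\ln K}\eta+\sum_{\rm epochs}\big(\langle\tilde p,\Gamma\rangle+\eta\langle\tilde p,\Gamma^2\rangle\big).$$

The first term is at most $\gamma NM$. Condition on the history before an epoch. Lemma 5.2(i) gives $\langle p,\Gamma\rangle\le q=\gamma N$. Every expected score has absolute value at most $N$, and $\|p-\tilde p\|_1\le2\gamma$, so $\mathbb E\langle\tilde p,\Gamma\rangle\le3\gamma N$. Every window $W'$ has $\mathbb E\,\Gamma_{W'}^2\le N^2/p_{W'}$, and $\tilde p\le2p$, so $\eta\,\mathbb E\langle\tilde p,\Gamma^2\rangle\le2\gamma N$. Therefore

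$$\mathbb E\sum_{\rm epochs}\Gamma_W\le6\gamma NM. \tag{6.1}$$

For an epoch with $x_0\le t_1$, let $t^*\le t_1$ be the last time with $C(t^*)-C(x_0)\le\beta$. Call the epoch *long* if $x_J>t^*$. Epochs with $x_0>t_1$ are long by convention. Condition again on the history before an epoch, and let $\zeta$ be the probability that it is long. We claim that

$$\mathbb E\,\Gamma_W\ge N(14\gamma-4\zeta). \tag{6.2}$$

If $x_0>t_1$, this follows from $\mathbb E\,\Gamma_W\ge-N$. Otherwise, let $y_1<\dots<y_q$ be the ending times of an independent series of excursions started at $t^*$. The first is in $W$, and the other windows are drawn from $p$.

Given $x_1,\dots,x_k$ with $x_k\le t^*$, and given $W_{k+1}=W$, Lemma 6.1 shows that $(x_{k+1},\dots,x_{k+q})$ is within $\gamma$ of $y$. Since $W_{k+1}$ is independent of $x_1,\dots,x_k$,

$$\mathbb E\,\Gamma_W=\sum_k\mathbb E[g_k\mid W_{k+1}=W]\ge\mathbb E\sum_kg(x_{k-q+1},\dots,x_k,y)-2N(\gamma+\zeta).$$

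Every task after time $m$ costs 1, so Markov's inequality gives $\Pr[y_q>2m]\le2q\Lambda/m\le\gamma$. Hence Lemma 5.2(ii) applies to the last sum with probability at least $1-\zeta-\gamma$. That sum is always at least $-N$, so its expectation is at least $N(\alpha-2\zeta-2\gamma)$. As $\alpha=18\gamma$, this proves (6.2).

By (6.1) and (6.2), the expected number of long epochs is at least $2\gamma M$. So with probability at least $\gamma$ there are at least $\gamma M$ of them. If such a phase ended by time $t_1$, each long epoch would raise $C$ by more than $\beta$. The total increase would exceed $\gamma M\beta=r$, contrary to the definition of $t_1$. □

## 7. *Conclusion*

The deterministic ratio found in [3] is the same for all metrics on $n$ states, and it is unaffected by hiding the costs of unoccupied states. The randomized ratio behaves differently in both respects. Hiding these costs raises it to at least $3n/2$, and its two extreme values identify the metrics with a unit tour and the tree metrics.

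We have not determined $w_b(S,d)$ between the extremes. Lemma 3.1 bounds it from below by admissible weights, and Lemma 4.1 bounds it from above by circulations. It would be interesting to know whether the first of these bounds is always tight.

We also do not expect the factor $n^{2/3}$ in Theorem 1.2 to be optimal. A hierarchy of windows might reduce it to a power of $\log n$. The obstacle is Lemma 6.1, whose coupling relies on the fact that an excursion has no memory.
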